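# Superlinear Convergence of the Affine Scaling Algorithm for Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that step-size control alone makes the primal affine scaling algorithm superlinearly convergent for semidefinite programming. The problem must have a nonconstant objective, an interior feasible point and a strictly complementary pair of solutions. It may be degenerate, its optimal set may be unbounded, and any interior feasible point may be the start. One variant has 2-step Q-order 3/2 and another has 3-step Q-order 2. The primal iterates converge with the same Q-order to a relative interior point of the optimal face. The dual estimates converge with the same R-order to the analytic center of the dual optimal face. This extends the theorem of Tsuchiya and Monteiro, with the orders later obtained by Saigal, from linear to semidefinite programs. We also show that strict complementarity is necessary for our algorithm to be superlinear.

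## 1 Introduction

Dikin's affine scaling algorithm [2] for linear programming (LP) rescales the variables at the current point and moves along the projected negative gradient. In its long-step form, it covers a fraction $\lambda_k\in(0,1)$ of the distance to the boundary. Tsuchiya and Muramatsu [17] proved that a fixed fraction not exceeding 2/3 gives convergence of the iterates and the dual estimates, even under degeneracy. The rate is then linear.

Tsuchiya and Monteiro [16] found that the fraction 1/2 acts asymptotically as a Newton centering step. By alternating it with fractions near one, they obtained 2-step Q-order 1.3 for the objective values, and the same R-order for the iterates and dual estimates (their Theorem 4.11). Saigal [12, 13] raised the 2-step order to 3/2 and obtained 3-step quadratic convergence. His power method [14] reaches higher orders with a different search direction. All these results concern LP.

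Much less is known for semidefinite programming (SDP). Muramatsu [8] gave a nondegenerate, strictly complementary problem on which both the short-step and the long-step algorithm can converge to a nonoptimal point. Qian, Liao and Sun [10] restored global convergence by an Armijo-like rule: all accumulation points are optimal when the optimal set is nonempty and bounded. Renegar and Sondjaja [11] obtained a polynomial method by changing the direction. Superlinear convergence is known for path-following methods, which use separate centering directions; see Luo, Sturm and Zhang [5] and Nesterov and Tunçel [9]. We know of no superlinear result for the primal affine scaling algorithm on SDP.

In this paper we prove such a result. Assume that the objective is nonconstant, that an interior feasible point is given, and that a strictly complementary pair exists. Let $\mu_k$ be the error in the objective value. Our two variants satisfy, respectively,

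$$\mu_{k+2}=O(\mu_k^{3/2})\qquad\text{and}\qquad \mu_{k+3}=O(k^{1+\kappa}\mu_k^{2}),$$

where $\kappa\in(0,1)$ is chosen by the user. Every step uses the ordinary affine scaling direction, and the optimal face is never estimated. If (1) below has an optimal solution but no strictly complementary pair, the objective values still converge to the optimum, but not superlinearly.

LP is a special case. There our orders exceed 1.3 but do not exceed Saigal's, so the advance over his work lies in the class of problems. The factor $k^{1+\kappa}$, which his estimate does not have, leaves the Q-order equal to 2. We show that on SDP it cannot be replaced by $k$ for our algorithm.

The use of 1/2 as a corrector is due to [16], and the use of two correctors to Saigal. Our analysis of the direction is a matrix counterpart of [16, Sections 3 and 5]. The new difficulty is the curvature of the boundary, which correctors do not repair. We control it by one inequality imposed on every step, short or long. Its form resembles the predictor bound of Mizuno, Todd and Ye [6]. It keeps the iterates near a continuous affine scaling trajectory, as described in [1, 3]. The weighted sums of dual estimates in this argument are related to the ergodic technique of Tseng and Luo [15].

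Section 2 gives the assumptions and the basic iteration. Section 3 describes one step near the optimal face and shows by an example what curvature forbids. Section 4 presents the algorithm and the main theorem. Two technical proofs are postponed to Section 5, and Section 6 contains final remarks.

All matrices called $X$, $S$ or $C$ are real, symmetric and of order $n$. We write $X\bullet S=\operatorname{tr}(XS)$, $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\chi[V]$ for the largest eigenvalue of $V$. For matrices, $O(\cdot)$ is a bound on the norm. A positive sequence $a_k\to0$ has $\ell$-step Q-order at least $q$ if $\liminf\,(\log a_{k+\ell})/(\log a_k)\ge q$. A sequence bounded by such a sequence has $\ell$-step R-order at least $q$.

## 2 Affine Scaling Algorithm

Consider the problem

$$\text{minimize } C\bullet X\quad\text{subject to}\quad \mathcal AX=b,\quad X\succeq0, \tag{1}$$

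where $\mathcal A$ is a linear map with kernel $\mathcal L$. We identify a dual solution with its slack matrix. Thus $S$ is dual feasible if $S\in C+\mathcal L^\perp$ and $S\succeq0$. The following assumptions hold throughout.

**Assumption 1:** $C\notin\mathcal L^\perp$.

**Assumption 2:** Problem (1) has a feasible point $X_0\succ0$.

**Assumption 3:** Problem (1) has an optimal solution. The optimal value is $c^*$.

We call (1) *strictly complementary* if there are a feasible $X^*$ and a dual feasible $S^*$ with $X^*\bullet S^*=0$ and $X^*+S^*\succ0$. This is assumed only where stated.

Let $X=GG^T\succ0$ be feasible, with $G$ square, and put $\mathcal L_G=G^{-1}\mathcal LG^{-T}$. Then $\mathcal L_G^\perp=G^T\mathcal L^\perp G$. The *dual estimate* $S(X)$ is the unique $S\in C+\mathcal L^\perp$ with $XSX\in\mathcal L$. Equivalently, the *scaled direction*

$$V=G^TS(X)G$$

is the orthogonal projection of $G^T\tilde SG$ onto $\mathcal L_G$, for any $\tilde S\in C+\mathcal L^\perp$. Its eigenvalues do not depend on the choice of $G$.

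We have $C\bullet GVG^T=\|V\|_F^2>0$. Hence $\nu=\chi[V]$ is positive, since otherwise (1) would be unbounded. With $U=V/\nu$, the affine scaling step with step-size $\lambda\in(0,1)$ is

$$X^+=X-\frac{\lambda}{\nu}XS(X)X=G(I-\lambda U)G^T. \tag{2}$$

Let $\mu=C\bullet X-c^*>0$. Since $\lambda=1$ also gives a feasible point,

$$\mu^+=\mu-\lambda\nu\|U\|_F^2\ \ge\ (1-\lambda)\mu. \tag{3}$$

Our step-sizes depend on $\nu$ and on two further functions of the spectrum:

$$\sigma=\|U-U^2\|,\qquad \xi=\max\{1-u:\ u\text{ is an eigenvalue of }U,\ u\ge1/2\}. \tag{4}$$

A superscript $+$ refers to $X^+$, and a subscript $k$ to the iterate $X_k$.

If the data and $X_0$ are diagonal, so are all $X_k$ and $S_k$, and (2) is the LP iteration of [16]. Strict complementarity then always holds [4].

## 3 Analysis of the Search Direction near the Optimal Face

### 3.1 Preliminary Results

In this subsection (1) is strictly complementary. Let $X^*$ belong to a strictly complementary pair and let $r=n-\operatorname{rank}X^*$. By Assumption 1, $r\ge1$.

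The dual optimal face consists of the dual feasible $S$ with $X^*\bullet S=0$. It is compact, because $S\bullet X_0=\mu_0$ on it. From now on $S^*$ is its *analytic center*, the point that maximizes the determinant of the restriction of $S$ to $\ker X^*$.

The iteration, the numbers $\nu,\sigma,\xi$ and the analytic center are invariant under congruence. We may therefore assume that

$$X^*=\operatorname{diag}(X_B^*,0),\quad X_B^*\succ0,\qquad S^*=\operatorname{diag}(0,I_r). \tag{5}$$

The blocks of a matrix $H$ are written $H_B$, $H_{BN}$ and $H_N$. If $r=n$, all terms involving $B$ are absent. The optimal face consists of the feasible points with $X_N=0$, and its relative interior consists of those that also have $X_B\succ0$.

Let $\mathcal L_N=\{H_N:H\in\mathcal L\}$. Its orthogonal complement is $\{J:\operatorname{diag}(0,J)\in\mathcal L^\perp\}$. The optimality condition for $S^*$ says that every such $J$ has trace zero. Hence

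$$I_r\in\mathcal L_N. \tag{6}$$

For a feasible $X\succ0$, define

$$Z=X_N,\qquad K=X_{BN}Z^{-1},\qquad Y=X_B-KZK^T,\qquad z=\frac{\operatorname{tr}Z}{r}=\frac{\mu}{r},$$

$$F=Z/z-I,\qquad \psi=\|F\|,\qquad w=1+\|K\|,\qquad \zeta=w\sqrt z,\qquad \delta=\psi^2+\zeta^2\sigma .$$

Here $\psi$ measures centrality. The matrix $K$, which vanishes in LP, measures the drift along the curved boundary. We use the factor

$$G=\begin{pmatrix}Y^{1/2}&KZ^{1/2}\\0&Z^{1/2}\end{pmatrix},\qquad G^{-1}=\begin{pmatrix}Y^{-1/2}&-Y^{-1/2}K\\0&Z^{-1/2}\end{pmatrix}. \tag{7}$$

In the next two statements, $Y$ lies in a fixed compact set of positive definite matrices and $\psi+\zeta$ is sufficiently small. The threshold and all constants depend only on that set and the data. The two block columns of $G$ then have norms $O(1)$ and $O(\zeta)$. The two block rows of $G^{-1}$ have norms $O(w)$ and $O(z^{-1/2})$.

**Lemma 3.1** *Let $R=V/z$. Then*

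$$\psi=O(\sigma),\qquad \sigma=O(\psi+\zeta^2), \tag{8}$$

$$R_B=O(\min\{\sigma,\ \zeta^2+\zeta\sigma\}),\qquad R_{BN}=O(\zeta\sigma),\qquad R_N=I+F+O(\delta), \tag{9}$$

$$\nu/z=1+\chi[F]+O(\delta),\qquad \xi=\|F-\chi[F]I\|+O(\delta). \tag{10}$$

The proof is in Section 5. Since $\operatorname{tr}F=0$, we have $\psi\le\|F-\chi[F]I\|\le2\psi$. Thus (10) gives

$$\xi=O(\psi+\zeta^2\sigma),\qquad \psi=O(\xi+\zeta^2\sigma). \tag{11}$$

**Theorem 3.2** *Let $h=\lambda/(1-\lambda)$. Uniformly in $\lambda\in(0,1)$,*

$$1-\lambda\le z^+/z\le1-\lambda+O(\lambda\sigma), \tag{12}$$

$$\psi^+\le|1-h|\,\psi+O(h\delta), \tag{13}$$

$$w^+\le w\,(1+O(h\sigma)), \tag{14}$$

$$X^+-X=O(\zeta^2+\zeta\psi),\qquad S(X)-S^*=O(\delta). \tag{15}$$

**Proof.** Put $f=\chi[F]$. By (8)–(10), $U_N=I+F-fI+O(\delta)=I+O(\sigma)$. By (2) and (7),

$$Z^+=Z^{1/2}(I-\lambda U_N)Z^{1/2}\succeq(1-\lambda)Z,\qquad X^+_{BN}=KZ^+-\lambda Y^{1/2}U_{BN}Z^{1/2}.$$

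Taking the trace of $Z^+$ gives (12). Substituting $Z=z(I+F)$ gives

$$Z^+=(1-\lambda)z\,\big[(1+hf)I+(1-h)F+O(h\delta)\big].$$

The trace-free part of $Z^+$ is $z^+F^+$, and $z^+\ge(1-\lambda)z$. This proves (13). Next,

$$K^+-K=-\lambda Y^{1/2}U_{BN}Z^{1/2}(Z^+)^{-1}=O(h\zeta\sigma z^{-1/2})=O(hw\sigma),$$

which proves (14).

The block norms of $G$ give $GUG^T=O(\|R_B\|+\zeta\|R_{BN}\|+\zeta^2)$. Since $G^TS^*G=z\operatorname{diag}(0,I+F)$, the block norms of $G^{-1}$ give

$$S(X)-S^*=z\,G^{-T}\big(R-\operatorname{diag}(0,I+F)\big)G^{-1}=O(\zeta^2\|R_B\|+\zeta\|R_{BN}\|+\delta).$$

Now (15) follows from (8) and (9). ∎

For $\lambda=1/2$ we have $h=1$, so (13) is a Newton-type estimate. Estimate (14) has no contracting term. This is why we shall keep the sum of the numbers $h_k\sigma_k$ finite.

### 3.2 A Restriction Imposed by Curvature

The following example, in the spirit of [8], shows that a restriction of this kind is real.

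**Proposition 3.3** *Consider minimizing $X_{22}$ subject to $X_{11}=1$ and $X\succeq0$, with $n=2$. This problem is strictly complementary, with unique solution $X^*=\operatorname{diag}(1,0)$. Start from an interior feasible point with $X_{12}\ne0$ and use arbitrary step-sizes. If $d_k=\|X_k-X^*\|\to0$, then $d_k^2/d_{k+1}\to0$. Moreover,*

$$\sum_{k\in\mathcal I}d_k^2/d_{k+1}<\infty$$

*for every infinite set $\mathcal I$ along which $d_{k+1}/d_k\to0$.*

**Proof.** Write $x=X_{12}$ and $z=X_{22}$. By symmetry, let $x_0>0$. We have $S(X)=\operatorname{diag}(-x^2,1)$. The $(1,2)$ and $(2,2)$ entries of $XS(X)X$ are $(z-x^2)x$ and $(z-x^2)(z+x^2)$. Hence a step has the form

$$x^+=(1-\theta)x,\qquad z^+=(1-\theta)z-\theta x^2$$

with $\theta>0$, and $z^+>0$ forces $\theta<1$. It follows that

$$\frac{z^+}{x^+}=\frac zx-\Big(\frac{x^2}{x^+}-x\Big).$$

The term in parentheses is positive. So $z_k/x_k$ decreases, which makes $d_k$ and $x_k$ comparable. Also $\sum_k(x_k^2/x_{k+1}-x_k)\le z_0/x_0$. Both assertions follow, because the $k$th term is at least $x_k^2/(2x_{k+1})$ when $x_{k+1}\le x_k/2$. ∎

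On this problem, therefore, no choice of step-sizes gives $d_{k+1}=O(d_k^2)$, even along a subsequence.

## 4 A Superlinearly Convergent Algorithm

Fix $m\in\{1,2\}$, the number of correctors per cycle, and $\kappa\in(0,1)$. Put

$$\eta_k=\frac{\kappa}{16}(k+1)^{-1-\kappa},\qquad\text{so that}\qquad \sum_{k\ge0}\eta_k\le\frac18. \tag{16}$$

**Algorithm CAS** (capped affine scaling)

**(Step 0)** Take a feasible $X_0\succ0$ and set $k:=0$.

**(Step 1)** Compute $S_k=S(X_k)$, $\nu_k$, $\sigma_k$, $\xi_k$ and

$$\rho_k=\big((\xi_k+\nu_k^2)^m/\nu_k\big)^{1/(m+1)}. \tag{17}$$

**(Step 2)** If $m+1$ divides $k$, put $\bar\lambda_k=\max\{1/2,\,1-\rho_k\}$ (predictor). Otherwise put $\bar\lambda_k=1/2$ (corrector).

**(Step 3)** Let $\lambda_k$ be the largest $\lambda\in(0,\bar\lambda_k]$ with

$$\lambda^2\sigma_k\le(1-\lambda)\eta_k. \tag{18}$$

**(Step 4)** Compute $X_{k+1}$ by (2), set $k:=k+1$, and go to Step 1.

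Beyond the direction itself, the rule needs only the eigenvalues of $V_k$. We call a step *capped* if $\lambda_k<\bar\lambda_k$. In that case (18) holds with equality.

We first establish global convergence, which does not need strict complementarity.

**Lemma 4.1** *With $\tau_k=\lambda_k/((1-\lambda_k)\nu_k)$,*

$$X_{k+1}^{-1}=X_k^{-1}+\tau_kS_k+E_k,\qquad -\eta_kX_{k+1}^{-1}\preceq E_k\preceq\eta_kX_{k+1}^{-1}. \tag{19}$$

**Proof.** We have the identity

$$(I-\lambda U)^{-1}=I+\frac{\lambda}{1-\lambda}U-\frac{\lambda^2}{1-\lambda}(U-U^2)(I-\lambda U)^{-1}.$$

Its terms commute, so by (18) the last one lies between $\pm\eta_k(I-\lambda U)^{-1}$. Multiply by $G^{-T}$ on the left and by $G^{-1}$ on the right. ∎

Put $t_k=\sum_{i<k}\tau_i$ and $W_k=X_0^{-1}+\sum_{i<k}E_i$. Summing (19) gives

$$X_k^{-1}\bullet H=t_k\,C\bullet H+W_k\bullet H\qquad(H\in\mathcal L). \tag{20}$$

For a feasible $X'$, the choice $H=X'-X_k$ gives

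$$X_k^{-1}\bullet X'+t_k\,C\bullet(X_k-X')=n+W_k\bullet(X'-X_k). \tag{21}$$

**Lemma 4.2** *Let $X^*$ be any optimal solution and let $\omega=n+X_0^{-1}\bullet X^*$. For all $k\le l$,*

$$X_k^{-1}\bullet X^*+X_0^{-1}\bullet X_k+t_k\mu_k\le2\omega,\qquad X_k^{-1}\bullet X_l\le6\omega. \tag{22}$$

**Proof.** Fix $j$ and put

$$a=\max_{k\le l\le j}X_k^{-1}\bullet X_l,\qquad a'=\max_{k\le j}X_k^{-1}\bullet X^*.$$

For $i<l\le j$, (19) gives $|E_i\bullet X_l|\le\eta_ia$ and $|E_i\bullet X^*|\le\eta_ia'$. Take $X'=X^*$ in (21). For $k\le j$ we get

$$X_k^{-1}\bullet X^*+X_0^{-1}\bullet X_k+t_k\mu_k\le\omega+(a+a')/8.$$

Next take $X'=X_l$ with $k\le l\le j$. Since the objective decreases,

$$X_k^{-1}\bullet X_l\le n+X_0^{-1}\bullet X_l+a/4\le2\omega+(a+a')/8+a/4.$$

Together these give $a+a'\le3\omega+(a+a')/2$. Thus $a+a'\le6\omega$, and (22) follows. ∎

**Theorem 4.3** *Under Assumptions 1–3, the iterates of Algorithm CAS are bounded, and*

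$$\mu_k\le2\mu_0\exp\Big(-\tfrac1{11}\sqrt{\kappa\,k^{1-\kappa}/\omega}\Big). \tag{23}$$

**Proof.** Boundedness follows from $X_0^{-1}\bullet X_k\le2\omega$. By (3),

$$\tau_k(\mu_k-\mu_{k+1})=\frac{\lambda_k^2}{1-\lambda_k}\|U_k\|_F^2\ \ge\ \frac{\eta_k}{2}.$$

Indeed, $\|U_k\|_F\ge1$ and so $\sigma_k\le2\|U_k\|_F^2$, which settles the case of a capped step. Any other step has $\lambda_k\ge1/2$.

Let $T_k=t_k+\omega/\mu_0$, so that $T_k\mu_k\le3\omega$. Put $p=\tau_k/T_k$ and $q=1-\mu_{k+1}/\mu_k$. Then $pq\ge\eta_k/(6\omega)$, and

$$\frac{T_{k+1}/\mu_{k+1}}{T_k/\mu_k}=\frac{1+p}{1-q}\ge(1+p)(1+q)\ge\Big(1+\sqrt{\eta_k/(6\omega)}\Big)^2.$$

Since $\mu_k^2\le3\omega\mu_k/T_k$, we obtain

$$\mu_k\le\sqrt3\,\mu_0\prod_{i<k}\Big(1+\sqrt{\eta_i/(6\omega)}\Big)^{-1}.$$

Finally, $\sum_{i<k}\sqrt{\eta_i}\ge\frac14\sqrt{\kappa k^{1-\kappa}}$, and $\log(1+s)\ge s/1.11$ for $0\le s\le0.11$. These give (23). ∎

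In the next two lemmas, (1) is strictly complementary and normalized as in (5). The first is proved in Section 5. It shows that Section 3.1 applies to all late iterates.

**Lemma 4.4** *The sequences $Y_k$ and $Y_k^{-1}$ are bounded, and $\psi_k\to0$ and $\zeta_k\to0$.*

Consider a late step with $\lambda>1/2$. By (13) and (11),

$$\psi^+=O\big(h(\xi+\zeta^2\sigma)\big). \tag{24}$$

Such a step has $\rho\le1-\lambda$, and (17) says that $\xi+\nu^2=\rho\,(\rho\nu)^{1/m}$. Hence, by (10) and (12),

$$h(\xi+\nu^2)\le\big((1-\lambda)\nu\big)^{1/m}=O\big((z^+)^{1/m}\big). \tag{25}$$

**Lemma 4.5** *For all large $k$ we have $\lambda_k\ge1/2$, and every corrector has $\lambda_k=1/2$. The sequence $w_k$ is bounded.*

**Proof.** Let $k$ be large. By (8) and Lemma 4.4, $\sigma_k\to0$. So $\lambda=\sqrt{\eta_k}$ satisfies (18), and $\lambda_k\ge\sqrt{\eta_k}$.

If $\lambda_k\le1/2$, then $h_k\le2\lambda_k$. If $\lambda_k\ge1/2$, then $h_k\sigma_k\le2\eta_k$ by (18). In both cases $h_k\sigma_k=o(\lambda_k)$. By (12) and (14),

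$$\zeta_{k+1}^2\le(1-\lambda_k/2)\zeta_k^2\le(1-\sqrt{\eta_k}/2)\zeta_k^2.$$

Thus $\zeta_k$ decreases faster than every power of $1/k$.

If $\lambda_k\le1/2$, then $\lambda_k\le h_k\le1$, and (13) gives $\psi_{k+1}\le(1-\lambda_k/2)\psi_k+O(\zeta_k^2)$. If $\lambda_k>1/2$, then (24) and (25) give $\psi_{k+1}=O(\zeta_k)$, because $z_{k+1}\le\zeta_k^2$ and $m\le2$. In both cases

$$\psi_{k+1}\le(1-\sqrt{\eta_k}/2)\psi_k+O(\zeta_k).$$

Since $k\sqrt{\eta_k}\to\infty$, it follows that $(k+1)^3\psi_{k+1}\le k^3\psi_k+O(k^3\zeta_k)$. The last term is summable, so $\psi_k=O(k^{-3})$.

By (8), $\sigma_k=o(\eta_k)$. Hence $\lambda=1/2$ eventually satisfies (18), which proves the assertions on $\lambda_k$. From then on $h_k\sigma_k\le2\eta_k$, and (14) bounds $w_k$. ∎

We can now prove the main theorem.

**Theorem 4.6** *Suppose that Assumptions 1–3 hold and that (1) is strictly complementary. From any feasible $X_0\succ0$, Algorithm CAS satisfies*

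$$\mu_{k+2}=O(\mu_k^{3/2})\quad\text{if }m=1,\qquad\qquad \mu_{k+3}=O(k^{1+\kappa}\mu_k^2)\quad\text{if }m=2. \tag{26}$$

*The iterates converge to a relative interior point $X_\infty$ of the optimal face. The dual estimates converge to the analytic center $S^*$ of the dual optimal face. More precisely,*

$$\|X_k-X_\infty\|=\Theta(\mu_k),\qquad \|S_k-S^*\|=O(\mu_k^{2/m}). \tag{27}$$

*In particular, $\mu_k$ and $\|X_k-X_\infty\|$ have 2-step Q-order at least $3/2$ if $m=1$, and 3-step Q-order at least $2$ if $m=2$. The same bounds hold for the R-order of $\|S_k-S^*\|$.*

**Proof.** Let $k$ be large. By Lemma 4.5, $\zeta^2=O(z)$. Hence

$$\sigma=O(\psi+z),\qquad \delta=O(\psi^2+z^2),$$

and $\nu$, $z$ and $\mu$ are comparable. Every step has $\lambda\ge1/2$. A step with $\lambda=1/2$ satisfies, by (12) and (13),

$$\psi^+=O(\psi^2+z^2),\qquad z^+\ge z/2. \tag{28}$$

*(I) Centrality at every iterate.* Put $q_k=\psi_k/z_k^{1/m}$. If $\lambda_k=1/2$, then (28) and $\psi_k\to0$ give $q_{k+1}\le q_k/2+1$.

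Suppose that $\lambda_k>1/2$. From (11) and $\zeta^2\sigma=O(z\psi+z^2)$ we get $\psi=O(\xi+z^2)$, and hence $\zeta^2\sigma=O(\xi+\nu^2)$. Then (24) and (25) give $q_{k+1}=O(1)$. The constant does not depend on $q_k$. Therefore

$$\psi_k=O(z_k^{1/m})\qquad\text{for all }k. \tag{29}$$

*(II) Progress in a predictor step.* Let $m+1$ divide $k$. The preceding $m$ steps have step-size $1/2$. Starting from (29) and applying (28) $m$ times, we get $\psi_k=O(z_k^2)$. Consequently

$$\xi_k=O(z_k^2),\qquad \sigma_k=O(z_k),\qquad \rho_k=O\big(z_k^{(2m-1)/(m+1)}\big)=O(z_k^{m/2}).$$

If the step is capped, then $1-\lambda_k\le\sigma_k/\eta_k$. Otherwise $1-\lambda_k\le\rho_k$. By (12),

$$\mu_{k+1}/\mu_k=O\big(\mu_k^{m/2}+k^{1+\kappa}\mu_k\big).$$

By (23), $k^{1+\kappa}=\mu_k^{-o(1)}$. So the first term dominates if $m=1$, and the second if $m=2$. Any $m+1$ consecutive steps include a predictor, and $\mu_k$ decreases. This proves (26) and the stated orders for $\mu_k$.

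*(III) Iterates and dual estimates.* By (15) and (29),

$$X_{k+1}-X_k=O(z_k),\qquad S_k-S^*=O(z_k^{2/m}).$$

By (12), $z_{k+1}\le\frac23z_k$. So $X_k$ converges to an optimal $X_\infty$, and $X_k-X_\infty=O(\mu_k)$. The reverse bound follows from $\mu_k=C\bullet(X_k-X_\infty)$. Finally, $(X_\infty)_B=\lim Y_k\succ0$ by Lemma 4.4, so $X_\infty$ lies in the relative interior of the optimal face. ∎

The factor $k^{1+\kappa}$ in (26) cannot be replaced by $k$. To see this, apply the algorithm with $m=2$ to the problem of Proposition 3.3. For multiples $k$ of 3, (3) gives $\mu_{k+3}\ge\mu_{k+1}/4$. A bound $\mu_{k+3}=O(k\mu_k^2)$ and (27) would then make $\sum d_k^2/d_{k+1}$ diverge over these $k$, contrary to the proposition.

The hypothesis of strict complementarity cannot be removed either. Monteiro and Wright [7] proved an analogous fact for a class of primal-dual methods for linear complementarity problems.

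**Theorem 4.7** *Under Assumptions 1–3, suppose that Algorithm CAS satisfies $\limsup\mu_{k+\ell}/\mu_k<2^{-\ell}$ for some $\ell\ge1$. Then (1) is strictly complementary.*

**Proof.** Choose the factors of the iterates recursively:

$$G_{k+1}=G_k\Lambda_k,\qquad \Lambda_k=(I-\lambda_kU_k)^{1/2}.$$

Let $P_k\neq0$ be the spectral projector of $U_k$ for the eigenvalues that are at least $1/2$, and put $\varrho_k=1-\lambda_k$. Suppose for the moment that $k$ is large and

$$\sigma_k=O(\varrho_k\eta_k). \tag{30}$$

Every eigenvalue of $U_k$ is within $2\sigma_k$ of 0 or 1. Hence

$$\Lambda_k=(I-P_k+\sqrt{\varrho_k}P_k)(I+O(\eta_k)),$$

and both $U_k\Lambda_k^2/\varrho_k$ and $\varrho_kU_k\Lambda_k^{-2}$ equal $P_k+O(\eta_k)$. The second of these matrices lies in $\mathcal L_{G_{k+1}}$. Moreover, $V_{k+1}$ is the projection of $G_{k+1}^TS_kG_{k+1}=\nu_kU_k\Lambda_k^2$ onto that space. Thus $V_{k+1}=\varrho_k\nu_k(P_k+O(\eta_k))$, and

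$$\nu_{k+1}=\varrho_k\nu_k(1+O(\eta_k)),\qquad P_{k+1}=P_k+O(\eta_k),\qquad \sigma_{k+1}=O(\eta_k). \tag{31}$$

By (18), relation (30) holds with constant 4 whenever $\lambda_k\ge1/2$. If it holds at $k$ and $\lambda_{k+1}<1/2$, then by (31) it holds at $k+1$ with a larger constant. By (3) and the hypothesis, any $\ell$ consecutive late steps include one with $\lambda_k>1/2$. So (30) and (31) hold for all large $k$ with uniform constants. In particular, the rank of $P_k$ is eventually a constant $r$.

Put $\tilde G_k=\sqrt{\nu_k}\,G_k^{-T}$. Then $\tilde G_{k+1}=\tilde G_k\tilde\Lambda_k$, where

$$\tilde\Lambda_k=\big(\sqrt{\varrho_k}(I-P_k)+P_k\big)(I+O(\eta_k)).$$

Both $\Lambda_k$ and $\tilde\Lambda_k$ have norm at most $1+O(\eta_k)$, and

$$\Lambda_k(I-P_{k+1})=I-P_k+O(\eta_k),\qquad \tilde\Lambda_kP_{k+1}=P_k+O(\eta_k).$$

Hence $G_j^{-1}G_k$ and $\tilde G_j^{-1}\tilde G_k$ are bounded uniformly for large $j\le k$. As $k\to\infty$, the matrices $G_j^{-1}G_k(I-P_k)$ and $\tilde G_j^{-1}\tilde G_kP_k$ converge. Their limits are within $O(\sum_{i\ge j}\eta_i)$ of $I-P_j$ and $P_j$, respectively. Taking $j$ large, we see that $\lim G_k(I-P_k)$ has rank at least $n-r$, and that $\lim\tilde G_kP_k$ has rank at least $r$.

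It follows that $S_k=\tilde G_kU_k\tilde G_k^T$ converges to a dual feasible $\bar S$ of rank at least $r$. Since $X_k\succeq G_k(I-P_k)G_k^T$, any accumulation point $\bar X$ of the bounded sequence $X_k$ has rank at least $n-r$. Finally, $X_k\bullet S_k=\nu_k\operatorname{tr}U_k\to0$, because $\nu_k\le\mu_k$ by (3). So $\bar X$ and $\bar S$ are strictly complementary. ∎

## 5 Technical Lemmas

**Proof of Lemma 3.1.** The matrix $R$ is the projection of $\operatorname{diag}(0,I+F)$ onto $\mathcal L_G$. By (7),

$$\mathcal M:=\{H_N:H\in\mathcal L_G\}=Z^{-1/2}\mathcal L_NZ^{-1/2},$$

$$\mathcal M':=\{J_B:J\in\mathcal L_G^\perp\}=Y^{1/2}\{J_B:J\in\mathcal L^\perp\}Y^{1/2}.$$

We need three facts. Each uses that a fixed linear map has a bounded right inverse on its range.

(a) *Every $P\in\mathcal M$ is the $N$ block of some $H\in\mathcal L_G$ with $H_{BN}=O(\zeta\|P\|)$ and $H_B=O(\zeta^2\|P\|)$.* Indeed, $Z^{1/2}PZ^{1/2}$ is the $N$ block of an element of $\mathcal L$ of norm $O(z\|P\|)$. Scale this element and use the block norms of $G^{-1}$.

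(b) *Every $P\in\mathcal M'$ is the $B$ block of some $J\in\mathcal L_G^\perp$ whose other blocks are $O(\zeta\|P\|)$.* Indeed, $Y^{-1/2}PY^{-1/2}$ is the $B$ block of an element of $\mathcal L^\perp$ of norm $O(\|P\|)$. Scale it and use the block norms of $G$.

(c) *$\mathcal L_G$ contains a matrix $\operatorname{diag}(-Q,I)$ with $Q=O(\zeta^2)$.* Since $X-X^*\in\mathcal L$, there is a $\Delta\in\mathcal L$ with $\Delta_{BN}=KZ$, $\Delta_N=Z$ and $\Delta=O(wz)$. By (7),

$$G^{-1}\Delta G^{-T}=\operatorname{diag}\big(Y^{-1/2}(\Delta_B-KZK^T)Y^{-1/2},\ I\big).$$

Let $F'$ be the projection of $F$ onto $\mathcal M$, and let $Q'$ be the projection of $Q$ onto $\mathcal M'$. Put $g=\psi+\|Q'\|$, so that $g=O(\psi+\zeta^2)$.

By (c), $I\in\mathcal M$. By (6), $(I+F)^{-1}=zZ^{-1}\in\mathcal M$. Their difference is $F+O(\psi^2)$, so $F'=F+O(\psi^2)$. Now write

$$\operatorname{diag}(0,I+F)=\operatorname{diag}(-Q,I)+\operatorname{diag}(Q-Q',0)+\operatorname{diag}(0,F')+\operatorname{diag}(Q',0)+\operatorname{diag}(0,F-F').$$

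The first two terms lie in $\mathcal L_G$, and the last lies in $\mathcal L_G^\perp$. By (a), the third is within $O(\zeta g)$ of $\mathcal L_G$. By (b), the fourth is within $O(\zeta g)$ of $\mathcal L_G^\perp$. Projecting gives

$$R=\operatorname{diag}(-Q',I+F')+O(\zeta g). \tag{32}$$

By Weyl's inequality, $\nu/z=1+\chi[F]+O((\zeta+\psi)g)$. The eigenvalues of $U$ are therefore within $O((\zeta+\psi)g)$ of those of $\operatorname{diag}(-Q',\,I+F-\chi[F]I)$. Hence

$$\sigma=\max\{\|Q'\|,\ \|F-\chi[F]I\|\}+O((\zeta+\psi)g).$$

The maximum lies between $g/2$ and $2g$, so $g/3\le\sigma\le3g$. This proves (8). With (32), it also proves the bounds on $R_B$ and $R_{BN}$.

The $N$ block needs a finer estimate. Put $P=R_N-I-F'\in\mathcal M$ and take $H$ from (a). The matrix $R-\operatorname{diag}(0,I+F)$ is orthogonal to $H$, and $F-F'$ is orthogonal to $P$. Thus

$$\|P\|_F^2=-2\operatorname{tr}(R_{BN}^TH_{BN})-R_B\bullet H_B=O(\zeta^2\sigma\|P\|).$$

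So $P=O(\zeta^2\sigma)$, which completes (9).

Finally, for $\theta\ge1/2$ we have $R_B-\theta I\preceq-I/4$. The Schur complement of this block in $R-\theta I$ is $R_N-\theta I+O(\|R_{BN}\|^2)$. By Sylvester's law of inertia, the $r$ largest eigenvalues of $R$ differ from those of $R_N$ by $O(\zeta^2\sigma^2)$. They are therefore within $O(\delta)$ of those of $I+F$. The other eigenvalues of $R$ are near zero, and (10) follows. ∎

**Proof of Lemma 4.4.** We use (22) with the matrix $X^*$ of (5). Since $(X_k^{-1})_B=Y_k^{-1}$, we have $Y_k^{-1}\bullet X_B^*\le2\omega$. Also $Y_k\preceq(X_k)_B$. So $Y_k$ and $Y_k^{-1}$ are bounded.

By (6), there is an $H\in\mathcal L$ with $H_N=I$. Then $C\bullet H=S^*\bullet H=r$. Choose $c>0$ with $H+cX^*\succ0$, and put $p_k=X_k^{-1}\bullet(H+cX^*)$. By (19) and (22),

$$|E_i\bullet H|\le\eta_i(p_{i+1}+2c\omega).$$

So (20) gives $p_k\le rt_k+O(1)+\frac18\max_{i\le k}p_i$. As $t_k$ increases, $p_k=O(1+t_k)$, and hence $X_k^{-1}=O(1+t_k)$. Since $\|X_k^{-1}\|\ge1/z_k\to\infty$ by (23), we have $t_k\to\infty$.

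The summability of $\eta_i$ now gives

$$W_k\bullet H=O\Big(1+\sum_{i<k}\eta_it_{i+1}\Big)=o(t_k).$$

The $B$ block of $X_k^{-1}\succ0$ is bounded, so its $BN$ block is $O(\sqrt{t_k})$. Thus (20) yields $\operatorname{tr}(X_k^{-1})_N=rt_k+o(t_k)$. Since $(X_k^{-1})_N\succeq Z_k^{-1}$,

$$\limsup\ \operatorname{tr}\big((t_kZ_k)^{-1}\big)\le r. \tag{33}$$

By boundedness, it suffices to prove the two limits along any subsequence on which $X_k\to\bar X$ and $Y_k\to\bar Y$. Here $\bar X=\operatorname{diag}(\bar X_B,0)$ is optimal and $0\prec\bar Y\preceq\bar X_B$.

By (22), $X_i^{-1}\bullet\bar X\le6\omega$ for all $i$. Hence $|E_i\bullet(\bar X-X_k)|\le12\omega\eta_i$ for $i<k$. Dominated convergence gives $W_k\bullet(\bar X-X_k)\to0$ along the subsequence. So (21) with $X'=\bar X$ gives

$$\bar Y^{-1}\bullet\bar X_B+\operatorname{tr}(t_kZ_k)\to n.$$

Adding (33), we obtain

$$\big[\bar Y^{-1}\bullet\bar X_B-(n-r)\big]+\limsup\ \operatorname{tr}\big(t_kZ_k+(t_kZ_k)^{-1}-2I\big)\le0.$$

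Both terms are nonnegative, so both vanish. The second gives $t_kZ_k\to I$, and hence $\psi_k\to0$. The first gives $\bar Y=\bar X_B$, that is, $K_kZ_kK_k^T\to0$. Therefore $z_k\|K_k\|^2\to0$, and $\zeta_k\to0$. ∎

## 6 Concluding Remarks

The superlinear behavior found in [16] does not depend on polyhedrality. Under Assumptions 1–3, Algorithm CAS is superlinear over a fixed number of steps exactly when the problem is strictly complementary. The results are asymptotic and assume exact arithmetic, and we have not tested the method numerically.

Proposition 3.3 limits the order of a single step to two, but it does not show that our multistep orders are the best possible for SDP. Likewise, Theorem 4.7 concerns only our step-size rule. We leave open whether another rule can do better in either respect, and whether the local analysis extends to hyperbolic programming.
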